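# Optimal Banded Preconditioners for the 5-Point Laplacian and the Multiplicity Conjecture of Greenbaum and Rodrigue

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A matrix with a narrow band is cheap to factor, which makes it a natural candidate for a preconditioner. For symmetric positive definite $A$ and $M$, the standard error bounds for the Chebyshev and conjugate gradient methods depend on
$$\kappa(M^{-1}A)=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A).$$
We say that $M$ has *bandwidth* $b$ if $M_{kl}=0$ for $|k-l|>b$. Let $\kappa_b$ be the least value of $\kappa(M^{-1}A)$ over positive definite $M$ of bandwidth $b$. It is attained, by scaling and compactness, and any minimizer will be called *optimal*.

Greenbaum and Rodrigue [6] computed optimal tridiagonal preconditioners for the 5-point Dirichlet Laplacian on a square, in the natural ordering, with mesh sizes $h=1/5,1/6,1/7$. These were a little better than the line Jacobi preconditioner, and both extreme eigenvalues of $M^{-1}A$ were double. They conjectured that the eigenvalues coalesce in this way on every grid.

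For the same matrix and ordering, we prove this conjecture for every $h\le 1/3$ and every optimal tridiagonal $M$. We also determine how far line Jacobi can be improved within a band. A lower bound and an explicit construction give
$$\kappa_b=\frac{2}{\pi^2}\left(h^{-2}-b\,h^{-1}\right)+O(b^2),\qquad 1\le b\le h^{-1}-2, \tag{1.1}$$
with an absolute implied constant. When $bh$ is small, each additional pair of diagonals thus gains about as much as deleting one column of the grid.

Our lower bounds and the multiplicity result rest on the following form of semidefinite duality. We write $B[u]=u^TBu$ and $\langle B,X\rangle=\operatorname{trace}(BX)$, and $B\succeq0$ means that $B$ is positive semidefinite. A *test pair* is a pair of nonzero matrices $X,Y\succeq0$ with $X_{kl}=Y_{kl}$ for $|k-l|\le b$.

**Lemma 1.** Every test pair satisfies $\langle A,Y\rangle\le\kappa_b\langle A,X\rangle$, and equality holds for some test pair. If equality holds and $M$ is any optimal preconditioner, then the ranges of $X$ and $Y$ lie in the eigenspaces of $\lambda_{\min}(M^{-1}A)$ and $\lambda_{\max}(M^{-1}A)$, respectively.

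*Proof:* Scale an optimal $M$ so that $M\preceq A\preceq\kappa_bM$. Then
$$\langle A,Y\rangle\le\kappa_b\langle M,Y\rangle=\kappa_b\langle M,X\rangle\le\kappa_b\langle A,X\rangle,$$
and equality forces $(A-M)X=0$ and $(\kappa_bM-A)Y=0$.

No symmetric $M$ of bandwidth $b$ makes both $A-M$ and $\kappa_bM-A$ positive definite. By separation of convex sets there are $X,Y'\succeq0$, not both zero, with
$$\langle A-M,X\rangle+\langle\kappa_bM-A,Y'\rangle\le0$$
for all such $M$. Hence $X$ and $Y=\kappa_bY'$ agree on the band, and $\kappa_b\langle A,X\rangle\le\langle A,Y\rangle$. They have the same trace, so neither is zero. □

Optimality conditions of this kind are standard [8,10]. Multiple eigenvalues are common in eigenvalue optimization, and Pataki [9] explains this by a dimension count at extreme points of the solution set. Such a count does not give coalescence at both ends of the spectrum for every minimizer. More recent work on optimal structured preconditioners [5,7] concerns algorithms for computing them. We know of no published proof of the multiplicity conjecture or of (1.1).

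## 2. Theoretical Results.

Let $m\ge2$ and $n=m+1=1/h$. The node in column $i$ and row $j$ of the $m\times m$ grid has index $(j-1)m+i$. A grid vector $u$ has rows $u_j\in\mathbb R^m$ with entries $u_j(i)$, taken to be zero outside the grid. With $T=\operatorname{tridiag}(-1,2,-1)$ of order $m$, define
$$H[u]=\sum_jT[u_j],\qquad N[u]=2\sum_ju_j^Tu_{j+1},\qquad V=2I-N.$$
The 5-point Laplacian is $A=H+V$. Put
$$\gamma=\cos\pi h,\qquad s_j=\sin j\pi h,\qquad \mu_k=2-2\cos\frac{\pi}{n-k}\quad(k\le m-1).$$
Then $\mu_k$ is the smallest eigenvalue of $\operatorname{tridiag}(-1,2,-1)$ of order $m-k$. Also $\mu_0=2-2\gamma$, $V\succeq\mu_0I$, and $s_{j-1}+s_{j+1}=2\gamma s_j$.

For $t\ge2$ the function $2-2\cos(\pi/t)$ is decreasing and convex, and its product with $t^2$ increases to $\pi^2$. In particular,
$$\mu_k\le\frac{\pi^2}{(n-k)^2},\qquad \frac{\mu_k}{\mu_l}\ge\left(\frac{n-l}{n-k}\right)^2\quad(k\le l). \tag{2.1}$$

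The closest earlier theorem is the following extension [2] of a result of Forsythe and Straus [4].

**Theorem (Eisenstat, Lewis, Schultz).** If a symmetric positive definite matrix is block 2-cyclic, then its block diagonal minimizes $\kappa$ among positive definite block diagonal preconditioners with the same partition.

With grid rows as blocks, this is the line Jacobi preconditioner $H+2I$. Its condition number is $\ell_0=2/\mu_0$, where
$$\ell_b=1+\frac{4\gamma}{\mu_0+\mu_b}.$$
In general, $\ell_b$ is the line Jacobi condition number on a grid with $b$ fewer columns. The theorem does not cover banded matrices, since these may couple the end of one grid row to the beginning of the next. Our first result measures what these couplings are worth.

**Theorem 1.** Let $A$ be the 5-point Laplacian above, and let $1\le b\le m-1$.

(a) $\kappa_b\ge\ell_b$. If $3b\le n$, then $\kappa_b\ge\ell_b+b^2/\pi^6$.

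(b) $\kappa_b\le\ell_b+8b^2+1$ and $\kappa_b\le1+4(m-b)^2$. Both bounds are met by explicit preconditioners.

To deduce (1.1), write $L=n-b$ here and below, and expand the cosines:
$$\ell_b=\frac4{\pi^2}\,\frac{n^2L^2}{n^2+L^2}+O(1)=\frac{2}{\pi^2}\,nL\left(1-\frac{b^2}{n^2+L^2}\right)+O(1).$$
Since $\ell_b\ge1+L^2/\pi^2$, the theorem also shows that $\kappa_b$ is of order $(m-b)^2$ throughout the range. This includes Conjecture 1 of [6], that $\kappa_1$ is at least of order $h^{-2}$. Table 1 compares $\ell_1$ and $\ell_0$ with the computed optima.

| $h$ | $\ell_1$ | $\kappa_1$, from the eigenvalues listed in [6] | $\ell_0$ |
|---|---|---|---|
| 1/5 | 4.34 | 4.46 | 5.24 |
| 1/6 | 6.33 | 6.46 | 7.46 |
| 1/7 | 8.73 | 8.90 | 10.10 |

*Table 1. Lower Bound, Optimal Tridiagonal Preconditioner, and Line Jacobi.*

Our second result is Conjecture 2 of [6].

**Theorem 2.** Let $A$ be the 5-point Laplacian above, with $m\ge2$, and let $M$ be any optimal tridiagonal preconditioner. Then the smallest and the largest eigenvalue of $M^{-1}A$ each have multiplicity at least two.

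## 3. Banded Preconditioning for the 5-Point Laplacian.

### 3.1. Lower Bounds.

Arguments for 2-cyclic matrices [2,4] compare a vector with the one obtained by changing the signs of alternate blocks. We replace the sign change by a rotation.

*Proof of Theorem 1(a):* Let $f(i)=\sqrt{2/L}\,\sin(\pi i/L)$ for $0\le i\le L$, let $f(i)=0$ otherwise, and let $g(i)=f(i-b)$. These are unit vectors in $\mathbb R^m$ with $T[f]=T[g]=\mu_b$. Since $Tf=\mu_bf-f(1)e_L$,
$$g^TTf=\mu_b\omega-\zeta,\qquad \omega=f^Tg\in[0,1],\qquad\zeta=f(1)f(L-b).$$
For $p=\cos\psi\in[0,1)$, define complex grid vectors
$$x_j=s_j(f+e^{\mathrm i\psi}g),\qquad y_j=e^{2\mathrm i\psi j}x_j,$$
and put $X=\operatorname{Re}xx^*$ and $Y=\operatorname{Re}yy^*$.

These matrices agree within each grid row. The only other positions in the band join $(i,j)$ to $(i',j+1)$ with $i\ge L$ and $i'\le b$. There $f(i)=g(i')=0$, so the entries of $xx^*$ and $yy^*$ are $s_js_{j+1}g(i)f(i')e^{\pm\mathrm i\psi}$. Their real parts agree, and $(X,Y)$ is a test pair.

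We have $x^*Nx=2\gamma|x|^2$ and $y^*Ny=2\gamma|x|^2\cos2\psi$. Lemma 1 therefore gives
$$\kappa_b-1\ge\frac{y^*Ay-x^*Ax}{x^*Ax}=\frac{4\gamma(1-p^2)}{\mu_0+\mu_b-p\zeta/(1+p\omega)}.$$
Taking $p=0$ proves $\kappa_b\ge\ell_b$.

If $3b\le n$, then $b\le L/2$ and $\zeta=f(1)f(b)\ge8b/L^3$. Take $p=b/(\pi^2L)$. By (2.1), $\zeta\ge4p(\mu_0+\mu_b)$, and so
$$\kappa_b-1\ge(\ell_b-1)\frac{1-p^2}{1-2p^2}\ge(\ell_b-1)(1+p^2).$$
Since $\ell_b-1\ge L^2/\pi^2$, the second claim follows. □

### 3.2. Preconditioners That Couple the Ends of Grid Rows.

Let $S$ be the diagonal matrix that multiplies grid row $j$ by $(-1)^j$.

**Lemma 2.** Let $\varepsilon>0$. Let $C$ be symmetric, of bandwidth $b$, with nonzero entries only between consecutive grid rows. If
$$Z=H+\mu_0I+C-2\varepsilon N\succeq0,$$
then
$$M=(1+2\varepsilon)H+(4\varepsilon+\mu_0)I-C$$
is positive definite, has bandwidth $b$, and satisfies $\kappa(M^{-1}A)\le1+1/\varepsilon$.

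*Proof:* Conjugation by $S$ fixes $H$ and changes the signs of $C$ and $N$. Hence $M=2\varepsilon A+SZS$ and $2A-SZS=Z+2(V-\mu_0I)\succeq0$. It follows that $2\varepsilon A\preceq M\preceq(2+2\varepsilon)A$. □

To find $C$, we lay the grid rows along a single line, with alternating signs and starting points $L$ apart. For a finitely supported real sequence $U$, let
$$E[U]=\sum_k(U(k+1)-U(k))^2-\mu_b\sum_kU(k)^2.$$

**Lemma 3.** Every such $U$ satisfies
$$E[U]+L\mu_b\sum_jU(jL)^2+\frac{\mu_b}{4}\sum_k(U(k)+U(k+L))^2\ge0.$$

*Proof:* Write $E=\sum_jE_j$, where $E_j$ collects the terms on $[jL,(j+1)L]$ and the squares of the two end values receive weight $1/2$. Let $\sum''$ denote a sum over $0\le k\le L$ with these weights, and put $z_j=U(jL)$.

The sequence $U-(z_j+z_{j+1})/2$ takes opposite values at the ends of the $j$th interval. The antiperiodic second difference operator has eigenvalues $2-2\cos((2k+1)\pi/L)\ge\mu_b$, so $E_j$ is nonnegative on this sequence. (This is a discrete Wirtinger inequality; compare [3].) Expanding, and dropping a nonnegative term, gives
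$$E_j[U]\ge-\mu_b(z_j+z_{j+1})\,{\sum}''U(jL+k).$$
With $D(k)=U(k)+U(k+L)$, summation over $j$ gives
$$E[U]\ge-\mu_b\sum_j{\sum}''z_j\,D((j-1)L+k).$$
Now use $z_jD\le z_j^2+D^2/4$. □

*Proof of Theorem 1(b):* Suppose first that $2b\le n$, and set
$$U(k)=\sum_j(-1)^ju_j(k-jL).$$
Since $2L\ge m+1$, the supports of the terms $j$ and $j+2$ are at distance at least two. Therefore $E[U]=H[u]-\mu_b|u|^2+C_0[u]$, where
$$C_0[u]=2\sum_{i,j}u_{j+1}(i)\bigl(u_j(i+L-1)-(2-\mu_b)u_j(i+L)+u_j(i+L+1)\bigr).$$
The matrix $C_0$ has bandwidth $m-L+1=b$.

Moreover $U(jL)=\pm u_{j-1}(L)$, and
$$U(k)+U(k+L)=\sum_j(-1)^j(u_j-u_{j+1})(k-jL).$$
At most two terms on the right are nonzero, so the sum of the squares over $k$ is at most $2V[u]$.

With $\phi=\pi/(n+b)$, the $(L,L)$ entry of the inverse of the positive definite matrix $T-\mu_{-b}I$ is
$$\frac{\sin L\phi\,\sin b\phi}{\sin\phi\,\sin n\phi}=\frac{\sin2b\phi}{\sin\phi}\le2b.$$
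Thus $\sum_ju_j(L)^2\le2b\,(H[u]-\mu_{-b}|u|^2)$. Putting $a=2bL\mu_b$, we obtain from Lemma 3
$$(1+a)H+C_0+\tfrac12\mu_bV\succeq(\mu_b+a\mu_{-b})I.$$
Choose
$$C=\frac{C_0}{1+a},\qquad\nu=\frac{\mu_b+a\mu_{-b}}{1+a},\qquad\varepsilon=\frac{\nu+\mu_0}{4}.$$
Since $\mu_b/(2+2a)\le2\varepsilon$, we have $Z=H+C+2\varepsilon V-\nu I\succeq0$. By Lemma 2,
$$\kappa_b-\ell_b\le\frac{2\mu_0}{\mu_0+\mu_b}+\frac{4(\mu_b-\nu)}{(\nu+\mu_0)(\mu_0+\mu_b)}\le1+\frac{4a(\mu_b-\mu_{-b})}{(\mu_0+\mu_b)^2}.$$
Let $\beta=b/n$. By (2.1), $\mu_0/\mu_b\ge(1-\beta)^2$ and $1-\mu_{-b}/\mu_b\le4\beta/(1+\beta)^2$. The last fraction is therefore at most
$$\frac{32b^2(1-\beta)}{(2-\beta^2+\beta^3)^2}\le\frac{32b^2(1-\beta)}{(2-\beta)^2}\le8b^2.$$

Now let $b$ be arbitrary. Put $q=m-b$ and $\varepsilon=1/(4q^2)$, and define $C$ by
$$(C-2\varepsilon N)[u]=-4\varepsilon\sum_j\sum_{i=1}^m\bigl(u_j(i)-u_j(i+q)\bigr)\bigl(u_{j+1}(i)-u_{j+1}(i-q)\bigr).$$
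The products $u_j(i)u_{j+1}(i)$ account for $-2\varepsilon N$, and all other products lie in the band. As in the path estimates of support theory [1], $\sum_i(v(i)-v(i\pm q))^2\le q^2T[v]$. The right side is thus at least $-H[u]$, and Lemma 2 gives $\kappa_b\le1+4q^2$. When $2b>n$ we have $q<b$, so this also supplies the remaining case of the first bound. □

### 3.3. Size of the Entries.

The optimal matrices tabulated in [6] have nonzero entries in the positions $(jm,jm+1)$, where $A$ is zero, and these grow as $h$ decreases. They must grow without bound.

**Corollary.** Let $M$ be an optimal tridiagonal preconditioner for $A$, scaled as in [6] so that the extreme eigenvalues of $M^{-1}A$ sum to 2. Then
$$w:=\max_j\,(-M_{jm,jm+1})\ge\frac{\ell_0-\kappa_1}{8h}=\frac{1}{4\pi^2h^2}+O(h^{-1}).$$

*Proof:* Let $x_j(i)=s_is_j$. Then $A[x]=\mu_0n^2/2$, $A[Sx]=n^2$, and $\sum_js_js_{j+1}=\gamma n/2$. The extreme eigenvalues are $2/(\kappa_1+1)$ and $2\kappa_1/(\kappa_1+1)$, and $\kappa_1\le\ell_0$. Hence
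$$2\gamma ns_1^2w\ge M[Sx]-M[x]\ge\frac{n^2}{4}(\kappa_1+1)\Bigl(\frac2{\kappa_1}-\mu_0\Bigr)\ge\frac{n^2\mu_0}{4}(\ell_0-\kappa_1).$$
Now use $\gamma s_1^2\le\mu_0$ and (1.1). □

## 4. Extreme Eigenvalues for Optimal Tridiagonal Preconditioners.

### 4.1. Reduction to an Inequality.

In this section $b=1$, and $u^{(k)}$ denotes the entry of $u$ with index $k$. Let $J$ reverse the order of the $m^2$ indices. It rotates the grid by a half turn, so $JAJ=A$.

Given $u\ge0$, call the vertical edge $(k,k+m)$ *cut* if $u^{(l)}=0$ for some $k<l<k+m$. Equivalently, the edge from $(i,j)$ to $(i,j+1)$ is cut if row $j$ has a zero to the right of column $i$, or row $j+1$ has a zero to its left. Let
$$\Gamma(u)=\sum_{(k,k+m)\text{ cut}}u^{(k)}u^{(k+m)}.$$

**Lemma 4.** If $u\ge0$ and $Ju=u$, then $4\Gamma(u)\le(\ell_1-1)A[u]$.

We first show that this implies the theorem.

*Proof of Theorem 2:* Suppose that one extreme eigenvalue is simple. Take a test pair giving equality in Lemma 1. The corresponding member of the pair equals $xx^T$ for an eigenvector $x$. The pair $(JXJ,JYJ)$ also gives equality, so $Jx$ lies in the same eigenspace. Thus $Jx=\pm x$, and the vector $u$ of absolute values of the entries of $x$ satisfies $Ju=u$.

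Both $X$ and $Y$ agree with $xx^T$ on the three central diagonals. Their $(k,l)$ entries are therefore at most $u^{(k)}u^{(l)}$ in absolute value. Since $A$ has nonpositive off-diagonal entries, $\langle A,X\rangle\ge A[u]>0$.

Write either matrix as the Gram matrix of vectors $a_l$. If $x^{(l)}x^{(l+1)}\ne0$, then $a_l/x^{(l)}$ and $a_{l+1}/x^{(l+1)}$ are unit vectors with inner product one, and so are equal. It follows that $X_{k,k+m}=Y_{k,k+m}=x^{(k)}x^{(k+m)}$ on every uncut edge. (If an endpoint is zero, all three vanish.) Consequently
$$(\kappa_1-1)A[u]\le\langle A,Y-X\rangle=2\sum_k(X-Y)_{k,k+m}\le4\Gamma(u).$$
Lemma 4 gives $\kappa_1\le\ell_1$. But $n\ge3$, so Theorem 1(a) gives $\kappa_1>\ell_1$, a contradiction. □

### 4.2. Proof of the Inequality.

If $m=2$, then $u^{(2)}=u^{(3)}$, so every cut edge has a zero endpoint and $\Gamma(u)=0$. Assume $m\ge3$, and put
$$c=2-\mu_1=2\cos\frac\pi m,\qquad d=\mu_1-\mu_0,\qquad\eta=\frac{\mu_0+\mu_1}{\gamma},\qquad\sigma=1+\frac\eta2=\frac{4-c}{2\gamma}.$$
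Let $W=T-\mu_1I=\operatorname{tridiag}(-1,c,-1)$, and define $K$ by $K[v]=W[v]+2v(1)v(m)$.

Call a row *full* if it has no zero, *left* if its only zero is in column 1, *right* if its only zero is in column $m$, and *short* otherwise.

**Lemma 5.** For $v\in\mathbb R^m$, the following hold.

(i) $W[v]\ge-d|v|^2$. If $v$ is not full, then $W[v]\ge0$. If $v$ is short, then $W[v]\ge d|v|^2$.

(ii) $K[v]\ge0$.

(iii) $W[v]+v(q)^2/c\ge0$ for $2\le q\le m-1$.

(iv) If $r=s_{j\pm1}/s_j$ with both indices in $\{1,\dots,m\}$, then $1/2\le r\le2$, $\sigma r\ge1/c$, and $\eta r/2\ge d$.

*Proof:* (i) The runs of nonzero entries have length at most $m$, $m-1$ and $m-2$ in the three cases. By convexity, $\mu_2-\mu_1\ge d$.

(ii) With $\theta=\pi/m$, the skew-circulant matrix $K$ has eigenvalues $2\cos\theta-2\cos(2k+1)\theta\ge0$.

(iii) Let $z(i)=\sin i\theta/\sin q\theta$ for $i\le q$, and $z(i)=\sin(i-1)\theta/\sin(q-1)\theta$ for $i\ge q$. This vector is positive, and $Wz$ vanishes except in position $q$. There $z(q)=1$ and
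$$(Wz)(q)=-\frac{\sin^2\theta}{\sin q\theta\,\sin(q-1)\theta}\ge-\frac{\sin\theta}{\sin2\theta}=-\frac1c.$$
A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a nonnegative vector is positive semidefinite. Apply this to $W+e_qe_q^T/c$.

(iv) The recurrence for $s_j$ gives $1/(2\gamma)\le r\le2\gamma$. We have $\mu_1\le1$ and, by (2.1), $\mu_1\le\frac{16}9\mu_0$. Hence $\mu_1^2\le\mu_0(4-\mu_0)=4-4\gamma^2$, and
$$c\sigma r\ge\frac{c(4-c)}{4\gamma^2}=\frac{4-\mu_1^2}{4\gamma^2}\ge1.$$
Finally, $\eta r/2\ge(\mu_0+\mu_1)/(4\gamma^2)$. This is at least $d$ for $m=3$, where $4\gamma^2=2$ and $\mu_1\le3\mu_0$. It is also at least $d$ for $m\ge4$, where $\mu_1\le\frac{25}{16}\mu_0<\frac53\mu_0$. □

*Proof of Lemma 4:* We must show that $\Phi=A[u]-\eta\Gamma(u)$ is nonnegative. The ground state substitution $u_j=s_jv_j$ gives
$$\Phi=\sum_{j=1}^ms_j^2W[v_j]+\sum_{j=1}^{m-1}s_js_{j+1}B_j,$$
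$$B_j=\sigma|v_j-v_{j+1}|^2+\eta\sum_{i\text{ uncut}}v_j(i)v_{j+1}(i).$$
We call the summands of $\Phi$ *row terms* and *junction terms*. Only the row terms of full rows can be negative.

Call junction $j$ *open* if row $j$ is full or left and row $j+1$ is full or right. None of its edges is then cut, and we replace $B_j$ by the lower bound $\frac\eta2|v_j|^2+\frac\eta2|v_{j+1}|^2$. This splits the junction term into one part for each of its two rows. By (iv), the part of row $l$ is at least $ds_l^2|v_l|^2$. At every other junction, called *closed*, we replace $B_j$ by the lower bound $\sigma|v_j-v_{j+1}|^2$.

Assign to each full row $j$:

- its row term and its parts of adjacent open junctions;
- the whole of each adjacent closed junction;
- if $1<j<m$, half the row term of each neighbor across a closed junction.

Let $\Phi_j$ be the total. A junction between two full rows is open, so nothing is assigned twice, and all unassigned terms are nonnegative.

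*Step 1: Two simple cases.* If a full row $j$ meets an open junction, then $\Phi_j\ge0$ by (i). If a neighbor vanishes in a column $q$ with $2\le q\le m-1$, that junction contributes at least $s_j^2v_j(q)^2/c$ by (iv), and $\Phi_j\ge0$ by (iii).

In the remaining case, the adjacent junctions are closed, row $j+1$ (if present) vanishes in column 1, and row $j-1$ (if present) vanishes in column $m$.

*Step 2: The remaining case with $1<j<m$.* Put $v=v_j$, $r_\pm=s_{j\pm1}/s_j$ and $\alpha_\pm=\sigma r_\pm$. The forms $W$ and $K$ agree on both neighbors, so
$$\frac{\Phi_j}{s_j^2}=P_++P_--2v(1)v(m),\qquad P_\pm=\tfrac12K[v]+\tfrac12r_\pm^2K[v_{j\pm1}]+\alpha_\pm|v-v_{j\pm1}|^2.$$
Let $z=v-v_{j+1}$ and $\tau=1/(2+2r_+^{-2})$. By (ii) and the Cauchy–Schwarz inequality,
$$P_+\ge\tau K[z]+\alpha_+|z|^2,\qquad K[z]\ge(Kz)(1)^2/c.$$
We have $z(1)=v(1)$ and $cz(1)=(Kz)(1)+z(2)-z(m)$, with the indices $1,2,m$ distinct. A second application of Cauchy–Schwarz gives
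$$P_+\ge\Bigl(\alpha_++\frac{c^2}{c/\tau+2/\alpha_+}\Bigr)v(1)^2\ge\xi\alpha_+v(1)^2,\qquad\xi=1+\frac{c^2}{2+10/\gamma}.$$
Here we used $c\alpha_+/\tau=2c\sigma(r_++1/r_+)\le5c\sigma\le10/\gamma$. In the same way, $P_-\ge\xi\alpha_-v(m)^2$.

It suffices to show that $\xi^2\alpha_+\alpha_-\ge1$. Since $\alpha_++\alpha_-=4-c$ and $\alpha_\pm\ge1/c$,
$$\alpha_+\alpha_-\ge\frac1c\Bigl(4-c-\frac1c\Bigr)=3-\Bigl(2-\frac1c\Bigr)^2.$$
For $m\le5$ we have $1\le c<5/3$, and this exceeds 1. For $m\ge6$ it is at least $3/4$, while $c^2\ge3$ and $\gamma>0.9$ give $\xi>1.2$. In both cases $\Phi_j\ge0$.

*Step 3: The first and last rows.* Since $Ju=u$, row 1 is full exactly when row $m$ is, and then $\Phi_1=\Phi_m$. The proof is complete unless both are full, junction 1 is closed, and $v_2(1)=0$. Assume this.

Let $v'$ be $v_1$ with its first entry replaced by zero. Since $\sigma s_1s_2=(4-c)s_1^2$,
$$\Phi_1=s_1^2\bigl(W[v']+4v_1(1)^2-2v_1(1)v'(2)\bigr)+\sigma s_1s_2|v'-v_2|^2.$$
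The expression in parentheses is at least $W[v']-v'(2)^2/4$. Applying (i) to $v'+v'(2)e_1/(2\gamma)$, and using $c+d=2\gamma$, gives
$$v'(2)^2\le2\gamma\,(W[v']+d|v'|^2).$$
As $W[v']\ge0$, the expression is at least $-\gamma d|v'|^2/2$. Hence
$$\Phi_1+\Phi_m\ge-\gamma ds_1^2|v'|^2+\sigma s_1s_2|v'-v_2|^2. \tag{4.1}$$

We now locate unassigned terms that cover this deficit. Let $k\ge2$ be the first index for which row $k$ is not left. There are two possibilities.

- *Row $k$ is short.* Put $p=k$. Row $p-1$ is left or is row 1, so at least half the row term of row $p$ is unassigned.
- *Row $k$ is full or right.* Then $k\ge3$, since $v_2(1)=0$. Put $p=k-1$. Junction $p$ is open, and the part of row $p$ is unassigned.

Either way, $2\le p\le m-1$ and an amount $\frac d2s_p^2|v_p|^2$ is available. Junctions $2,\dots,p-1$ are closed and unassigned. Also $p\le n/2$. Otherwise $2\le n-p<p$, so row $n-p$ would be left and its mirror image, row $p$, would be right.

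Together with (4.1), this gives $\Phi\ge G-\gamma ds_1^2|v'|^2$, where
$$G=\sigma s_1s_2|v'-v_2|^2+\sum_{j=2}^{p-1}\sigma s_js_{j+1}|v_j-v_{j+1}|^2+\frac d2s_p^2|v_p|^2.$$
By Cauchy–Schwarz, $|v'|^2\le RG$ with
$$R=\sum_{j=1}^{p-1}\frac1{\sigma s_js_{j+1}}+\frac2{ds_p^2}=\frac{\cot\pi h-\cot p\pi h}{\sigma s_1}+\frac2{ds_p^2}.$$
Since $\sigma\ge1$, $\cot p\pi h\ge0$ and $s_p\ge s_2=2\gamma s_1$,
$$\gamma ds_1^2R\le\gamma^2d+\frac1{2\gamma}.$$
For $m=3$ the right side is $\sqrt2-\frac12<1$. For $m\ge4$, convexity shows that $d$ is at most its value at $m=4$, so $d<0.21$, while $1/(2\gamma)<0.62$. Thus $\gamma ds_1^2R<1$ in all cases, and $\Phi\ge0$. □

## 5. Conclusions.

For the naturally ordered 5-point Dirichlet Laplacian on a square, the optimal condition number at bandwidth $b<m$ lies between $\ell_b$ and $\ell_b+8b^2+1$. For $3b\le m+1$ the excess over $\ell_b$ is of exact order $b^2$. A fixed band therefore improves on line Jacobi by a relative amount asymptotic to $bh$. In the tridiagonal case, optimality requires entries at least of order $h^{-2}$ in positions where $A$ is zero, and it forces both extreme eigenvalues to be multiple, as Greenbaum and Rodrigue predicted.

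We have not shown that these multiplicities are exactly two. We also have not determined the leading constant of $\kappa_b$ when $b$ is a fixed fraction of $m$.
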